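# A SHORT PROOF OF NEAR OPTIMALITY FOR TWO ADAPTIVE PROCEDURES BASED ON WINDOW ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The near-optimality theorems of Drabik and Stettner for ergodic finite controlled Markov chains are derived from one elementary martingale estimate. The bound of their second theorem is slightly improved. The bound of the first is obtained for costs of one sign, and for all costs after a long enough learning period. The required learning times are shown to exist if the least number of samples in a window, divided by $\log n$, tends to infinity. Examples show that these restrictions cannot be dropped.

## 1. Introduction

Let $(x_r)$ be a controlled Markov chain on $E=\{1,\dots,k\}$. Its transition probabilities $p^v(j,l)$ are unknown. They and the running cost $c(j,v)$ are continuous in $v\in[0,1]$. A strategy $V=(v_r)$, adapted to $\mathcal F_r=\sigma\{x_0,\dots,x_r\}$, has average cost

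$$J_x(V)=\limsup_{n\to\infty}\frac1n E_x^V\Big\{\sum_{r=1}^n c(x_r,v_r)\Big\}.\tag{1}$$

We write $\|c\|=\max|c|$, assumed positive, and $\operatorname{osc}c=\max c-\min c$.

A Markov control $u\in U=[0,1]^k$ has transition matrix $P^u=(p^{u_j}(j,l))$. Under the assumptions of Sections 2 and 3 this matrix has a unique invariant distribution $\pi^u$, and we put

$$\lambda(u)=\sum_{l\in E}c(l,u_l)\pi^u(l),\qquad \lambda^*=\inf_{u\in U}\lambda(u).$$

Both theorems rest on the following form of Azuma's inequality [2].

**Proposition 1.** *Fix any strategy. Let $T_1,\dots,T_K$ be almost surely finite random sets of times with $\{r\in T_s\}\in\mathcal F_r$ for all $r,s$, and let $\eta,f>0$. Outside an event of probability at most $2kKe^{-\eta^2f/2}$,*

$$\Big|\sum_{r\in T_s}\big(1_l(x_{r+1})-p^{v_r}(x_r,l)\big)\Big|\le\eta|T_s|\tag{2}$$

*for all $l\in E$ and all $s$ with $|T_s|\ge f$.*

*Proof.* Fix $T=T_s$, a state $l$ and a sign, and let $Y_r=\pm(1_l(x_{r+1})-p^{v_r}(x_r,l))$. Since $|Y_r|\le1$ and $E[Y_r\mid\mathcal F_r]=0$, convexity gives $E[e^{\eta Y_r}\mid\mathcal F_r]\le\cosh\eta\le e^{\eta^2/2}$. Hence

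$$M_m=\exp\sum_{r\in T,\ r<m}(\eta Y_r-\eta^2/2)$$

is a supermartingale, and $EM_\infty\le1$ by Fatou's lemma. If $|T|\ge f$ and $\sum_{r\in T}Y_r>\eta|T|$, then $M_\infty>e^{\eta^2f/2}$. Apply Markov's inequality and sum over the $2kK$ choices. ∎

Fix an equidistributed sequence of test controls $\widetilde u^0,\widetilde u^1,\ldots\in U$ and bandwidths $h_n\searrow0$. Define the *window* at $u$, its size and the least size by

$$I_n(u)=\{0\le i\le n:\max_j|u_j-\widetilde u^i_j|\le h_n\},\qquad F_n(u)=|I_n(u)|,\qquad f_n=\min_{u\in U}F_n(u).\tag{3}$$

Only $n$ with $f_n\ge1$ are considered. Let $\omega_n$ be the largest change in any $c(j,v)$ or $p^v(j,l)$ when $v$ changes by at most $h_n$. Then $\omega_n\to0$. Consistency of the estimators will be proved under the condition

$$f_n/\log n\to\infty.\tag{4}$$

*There are at most $(n+1)^{2k}$ distinct windows.* Indeed, a window is determined by the smallest box containing its test controls, and each of the $2k$ faces of that box has at most $n+1$ possible positions. So, under (4), the exceptional probability in Proposition 1 tends to zero whenever $\eta$ is fixed, there are at most $k$ sets $T_s$ per window, and $f$ is at least a fixed positive multiple of $f_n$.

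For a fixed bandwidth, equidistribution makes the least window size grow linearly. Thus (4) holds if $h_n$ decreases slowly enough. It also holds for the explicit dyadic design of Drabik and Stettner [4]. At its $j$th stage, $h_n=1/(j+2)$ and $n<2^{(j+1)k}$, while the preceding stage alone gives $f_n\ge\lfloor2^{j-1}/(j+2)\rfloor^k$.

Both procedures of [4] compute an estimate $\widehat\lambda$ of $\lambda$ at an almost surely finite stopping time. From then on they use a control $u_\delta$ with $\widehat\lambda(u_\delta)\le\inf\widehat\lambda+\delta$. For such a strategy $V$, the ergodic theorem for finite chains and bounded convergence give $J_x(V)=E\lambda(u_\delta)$. If $\sup_u|\widehat\lambda(u)-\lambda(u)|\le a$ on an event $B$, then on $B$, as in [4],

$$\lambda(u_\delta)\le\inf\widehat\lambda+\delta+a\le\lambda^*+2a+\delta.$$

Since always $\lambda(u_\delta)\le\lambda^*+\operatorname{osc}c$, we get

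$$J_x(V)\le\lambda^*+2a+\delta+P(B^c)\operatorname{osc}c.\tag{5}$$

The main task is therefore to estimate $\lambda$ uniformly in $u$.

The estimators of [4] are modelled on Agrawal's work on bandits [1]. The argument in [4] for the first procedure uses second moments of return times, continuity of expected cycle costs, separate limits for a numerator and a denominator, and the cycle formula for $\pi^u$. Here one observation replaces these steps: a cycle ends where it begins, so the empirical distribution of the states in a window is almost invariant. For the second procedure, a short matrix computation replaces the appeal to Nowak's inequality [8].

The tools are classical. Almost invariance of empirical frequencies belongs to the occupation measure approach to control (see Borkar [3]). The closest result of that kind known to us is the exponential bound of Mannor and Tsitsiklis [7] for frequencies along a whole trajectory. The counting of windows follows Vapnik and Chervonenkis [10], and the matrix computation is the standard one with an ergodicity coefficient (Seneta [9]). Logarithmic conditions like (4) are usual in uniform kernel estimation [5].

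Two corrections to [4] are needed. First, only $f_n\to\infty$ is assumed there, and uniformity is drawn from [4, Proposition 1], which takes a supremum over all large subsamples. That proposition fails for independent random signs, since one can select the positive ones. In fact the procedures may be undefined without (4) (Example 1), although $f_n\to\infty$ suffices if one minimizes over a grid (see the Corollary). Second, for a cost taking both signs, the bound of [4, Theorem 1] can fail for some of the permitted learning times (Example 2).

Sections 2 and 3 treat the two procedures. Section 4 concerns the assumptions and is not used in the proofs.

## 2. The procedure based on estimated costs

In this section we assume that for some $e\in E$,

$$e\text{ is accessible from every state under every }P^u,\quad u\in U.\tag{6}$$

Then $\pi^u$ is unique and $e$ is reached almost surely. The setting of [4] is that return times to $e$ have uniformly bounded second moments and $\pi^u$ is unique. This implies (6), because the states from which $e$ is inaccessible would form a closed set carrying a second invariant distribution. See also the Remark in Section 4.

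Let $\tau_0=0$ and $\tau_{i+1}=\inf\{r>\tau_i:x_r=e\}$. During the $i$th cycle $[\tau_i,\tau_{i+1})$ apply the control $\widetilde u^i$. The estimator, written $G_n(u)/H_n(u)$ in [4], is

$$\widehat\lambda_n(u)=\frac1{|T_n(u)|}\sum_{r\in T_n(u)}c(x_r,v_r),\qquad T_n(u)=\bigcup_{i\in I_n(u)}\{\tau_i,\dots,\tau_{i+1}-1\}.$$

**Proposition 2.** *Under (4) and (6), $\Delta_n:=\sup_{u\in U}|\widehat\lambda_n(u)-\lambda(u)|\to0$ in probability.*

*Proof.* Given $\gamma>0$, there is $\eta>0$ such that for all $u\in U$ and all probability vectors $\mu$,

$$\max_l|\mu(l)-(\mu P^u)(l)|\le2\eta\quad\Longrightarrow\quad\|\mu-\pi^u\|_1\le\gamma.\tag{7}$$

Otherwise a convergent subsequence of violating triples $(u,\mu,\pi^u)$, with $\eta\to0$, would give two distinct invariant distributions for the limiting control.

Let $\mu$ be the empirical distribution of the states $x_r$, $r\in T=T_n(u)$. The sum of $1_l(x_{r+1})-1_l(x_r)$ over a cycle telescopes to zero, except for the initial cycle, where its modulus is at most one. Also $|T|\ge f_n$, and $|v_r-u_{x_r}|\le h_n$ for $r\in T$. Therefore

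$$|\mu(l)-(\mu P^u)(l)|\le\frac1{f_n}+\frac1{|T|}\Big|\sum_{r\in T}\big(1_l(x_{r+1})-p^{v_r}(x_r,l)\big)\Big|+\omega_n.$$

The number of the current cycle is known at time $r$, so Proposition 1 applies to the sets $T_n(u)$, one per window, with $f=f_n$. With probability tending to one, the right side is thus at most $2\eta$ for all $u$ and $l$. In that case (7) gives, for all $u$,

$$|\widehat\lambda_n(u)-\lambda(u)|\le\omega_n+\|c\|\,\|\mu-\pi^u\|_1\le\omega_n+\gamma\|c\|.$$

As $\gamma$ is arbitrary, the assertion follows. ∎

Given $\varepsilon,\delta>0$, call $n_\varepsilon$ *admissible* if $P(\Delta_n\ge\varepsilon)\le\varepsilon/\|c\|$ for all $n\ge n_\varepsilon$. The procedure $V_c$ of [4] picks an admissible $n_\varepsilon$ and tests controls until time $\tau_{n_\varepsilon+1}$. It then switches permanently to a $\delta$-minimizer $u_\delta$ of $\widehat\lambda_{n_\varepsilon}$.

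**Theorem 1.** *Assume (6).*

(a) *Under (4), for any continuous cost, every sufficiently large $n_\varepsilon$ is admissible and gives*

$$J_x(V_c)\le\lambda^*+3\varepsilon+\delta.\tag{8}$$

(b) *With or without (4), every admissible $n_\varepsilon$ gives (8) if $c$ does not change sign, and gives (8) with $4\varepsilon$ in place of $3\varepsilon$ in general.*

*Proof.* By (5),

$$J_x(V_c)\le\lambda^*+2\varepsilon+\delta+P(\Delta_{n_\varepsilon}\ge\varepsilon)\operatorname{osc}c.$$

Part (a) now follows from Proposition 2. For (b), note that $\operatorname{osc}c\le2\|c\|$, and that $\operatorname{osc}c\le\|c\|$ for a cost of one sign. ∎

## 3. The procedure based on estimated transition probabilities

As in [4], suppose now that

$$p^v(l,l')\ge\kappa>0\quad\text{for all }v\in[0,1]\text{ and }l,l'\in E,\tag{9}$$

and apply the control $\widetilde u^r$ at time $r$. Put

$$T_n^l(u)=\{r\in I_n(u):x_r=l\},\qquad \widehat P_n^u(l,l')=\frac1{|T_n^l(u)|}\sum_{r\in T_n^l(u)}1_{l'}(x_{r+1}).$$

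If $T_n^l(u)$ is empty, take any fixed probability vector as row $l$. This is the estimator $G_n^{l,l'}(u)/F_n^l(u)$ of [4]. Its rows already sum to one, so the normalization made there leaves it unchanged.

**Proposition 3.** *Under (4) and (9), for all $l,l'\in E$,*

$$d_n(l,l'):=\sup_{u\in U}|\widehat P_n^u(l,l')-P^u(l,l')|\to0\quad\text{in probability.}$$

*Proof.* Apply Proposition 1 to the sets $\{r\ge0:r+1\in I_n(u)\}$, with $\eta=\kappa/2$ and $f=f_n-1$. By (9), with probability tending to one, $|T_n^l(u)|\ge\kappa(f_n-1)/2$ for all $u$ and $l$.

Next apply it to the sets $T_n^l(u)$, with any $\eta>0$ and $f=\kappa(f_n-1)/2$. It gives $d_n(l,l')\le\eta+\omega_n$ with probability tending to one. ∎

The procedure $V_p$ of [4] runs as follows.

1. Choose an *admissible* $n_\varepsilon$. This now means that $P(d_n(l,l')>\varepsilon)\le\varepsilon/(\|c\|k^2)$ for all $l,l'$ and all $n\ge n_\varepsilon$.
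2. After the tests $0,\dots,n_\varepsilon$, take an invariant distribution $\widehat\pi^u$ of $\widehat P^u=\widehat P^u_{n_\varepsilon}$ and set $\widehat\lambda(u)=\sum_lc(l,u_l)\widehat\pi^u(l)$.
3. Switch permanently to a $\delta$-minimizer $u_\delta$ of $\widehat\lambda$.

**Theorem 2.** *Assume (9). For any continuous cost and every admissible $n_\varepsilon$,*

$$J_x(V_p)\le\lambda^*+\|c\|\frac{(1+k)\varepsilon}{\kappa}+\delta+\varepsilon.\tag{10}$$

*Under (4), every sufficiently large $n_\varepsilon$ is admissible.*

The bound in [4], which needs $k\varepsilon<1$, has $(1-k\varepsilon)\kappa$ in place of $\kappa$. It therefore follows from (10).

*Proof.* The last assertion follows from Proposition 3. Let $B$ be the event that $d_{n_\varepsilon}(l,l')>\varepsilon$ for at most one pair $(l,l')$. The expected number of such pairs is at most $\varepsilon/\|c\|$, so $P(B^c)\le\varepsilon/(2\|c\|)$.

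Each row of $\widehat P^u-P^u$ sums to zero. On $B$, at least $k-1$ of its entries have modulus at most $\varepsilon$, so its $\ell^1$-norm is at most $2(k-1)\varepsilon$. The vector $\nu=\widehat\pi^u-\pi^u$ also sums to zero, whence

$$\nu=\widehat\pi^u(\widehat P^u-P^u)+\nu(P^u-\kappa\mathbf 1),$$

where $\mathbf 1$ is the matrix of ones. The matrix $P^u-\kappa\mathbf 1$ is nonnegative, with row sums $1-k\kappa$. On $B$ we thus have $\|\nu\|_1\le2(k-1)\varepsilon+(1-k\kappa)\|\nu\|_1$. Since $4(k-1)\le k(k+1)$, this gives

$$\|\nu\|_1\le\frac{2(k-1)\varepsilon}{k\kappa}\le\frac{(1+k)\varepsilon}{2\kappa}.$$

Now use (5) with $a=\|c\|(1+k)\varepsilon/(2\kappa)$ and $\operatorname{osc}c\le2\|c\|$. ∎

The same proofs cover the weaker window condition of [4] if the search is confined to a grid.

**Corollary.** *Instead of (4), assume only $f_n\to\infty$. Take deterministic sets $D_n\subset U$ with $|D_n|\le f_n$ and $\sup_{u\in U}\operatorname{dist}(u,D_n)\to0$. Replace $U$ by $D_n$ in the definitions of $\Delta_n$ and $d_n$, and minimize over $D_{n_\varepsilon}$. Then, under (6) and (9) respectively, every sufficiently large $n_\varepsilon$ is admissible and gives (8) and (10) respectively, with $\lambda^*$ still the infimum over $U$.*

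*Proof.* At most $f_n$ windows are now involved, and $f_ne^{-bf_n}\to0$ for every $b>0$. So the proofs above apply, with $\min_{D_{n_\varepsilon}}\lambda$ in place of $\lambda^*$. Taking $\mu=\pi^{u'}$ in (7), with $u'$ near $u$, shows that $\lambda$ is continuous. Hence $\min_{D_n}\lambda\to\lambda^*$, and the difference is absorbed by using the bounds for $\varepsilon/2$. ∎

## 4. On the assumptions

The first example shows that (4) cannot be replaced by $f_n\to\infty$, or even by a lower bound of the form $\text{const}\cdot\log n$. The mechanism is that of the Erdős–Rényi law [6].

**Example 1.** Fix an integer $C\ge1$ and $\theta\in(0,1)$ with $(1-\theta)^{18C}>1/4$. Let $k=2$, $x_0=e=1$, $p^v(j,2)=\theta$ and $c(j,v)=1_2(j)$. All the ergodicity assumptions of [4] hold, and $\lambda\equiv\theta$.

For $i=\sum_{s\ge0}(a_s+2b_s)4^s$ with $a_s,b_s\in\{0,1\}$, put $\widetilde u^i=\sum_s2^{-s-1}(a_s,b_s)$, a sequence of van der Corput type. Any $4^m$ consecutive terms place exactly one point in each half-open dyadic square of side $2^{-m}$, so the sequence is equidistributed. Let $h_n=2^{-m}$, where $m$ is the largest integer with $Cm4^m\le n+1$. Then $f_n\ge Cm$, so $\liminf f_n/\log n\ge C/\log4$.

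Take $n+1=Cm4^m$. The centres of disjoint $3\times3$ blocks of squares give $\lfloor2^m/3\rfloor^2$ disjoint windows $I$, each of size at most $9Cm$. A greedy choice retains a fraction at least $1/(18Cm+1)$ of them with the sets $I\cup(I+1)$ pairwise disjoint. To each retained window attach an event:

- in the setting of Section 2, that all cycles numbered by $I$ have length one;
- in the setting of Section 3, that $x_r=1$ for all $r\in I\cup(I+1)$.

In either setting these events are independent, each with probability at least $(1-\theta)^{18Cm}$. By the choice of $\theta$ the sum of their probabilities tends to infinity, so one of them occurs with probability tending to one. It forces $\Delta_n\ge\theta$, respectively $d_n(1,2)\ge\theta$. Hence for $\varepsilon<\theta$ neither procedure has an admissible $n_\varepsilon$.

The second example shows that (8) can fail for an admissible $n_\varepsilon$ when $c$ changes sign, even under (4).

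**Example 2.** Let $k=2$, $x_0=e=1$, $\varepsilon=0.35$, $\delta=0.01$, $0<q\le0.001$, and

$$p^v(1,1)=\tfrac13,\qquad p^v(2,1)=q,\qquad c(1,v)=-1,\qquad c(2,v)=2v-1.$$

Then $\|c\|=1$, $\lambda^*=-1$, $\pi^u(1)\le3q/2$ and $|\lambda(u)-(2u_2-1)|\le3q$.

Let $\widetilde u^0=(\frac56,\frac56)$, and let $\widetilde u^1,\dots,\widetilde u^{56}$ list the other eight points of $\{\frac16,\frac12,\frac56\}^2$ seven times each. Continue with an equidistributed sequence, and choose $h_n\le1/6$ satisfying (4). Put $\rho_n=\sup_uF_n(u)/|T_n(u)|$, the largest fraction of time spent in state 1 within a window. Then $\Delta_n\le\frac13+3q+2\rho_n$, which is less than $\varepsilon$ if $\rho_n\le0.005$.

Proposition 2, applied with the cost $1_1$ and $q=0.001$, gives $n_1\ge56$ such that $P(\rho_n>0.005)\le\varepsilon$ for $n>n_1$. This remains true for smaller $q$, since the independent cycle lengths increase stochastically. Reset $h_n=1/6$ for $n\le n_1$.

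Let $A$ be the event that each of the nine grid points has a cycle, among those numbered $0,\dots,56$, that visits state 2. Then $P(A)=\frac23(1-3^{-7})^8>0.66$. For $56\le n\le n_1$, on $A$ every window contains such a cycle, and the lengths of these cycles tend to infinity in probability as $q\to0$. Hence $P(A\cap\{\rho_n>0.005\})\to0$ for each of these $n$, and $n_\varepsilon=56$ is admissible for small $q$.

With probability $1/3$ the initial cycle has length one. Then $\widehat\lambda_{56}(1,1)=-1$, and we may take $u_\delta=(1,1)$. On the disjoint event $A\cap\{\rho_{56}\le0.005\}$ we have $\inf\widehat\lambda_{56}\ge-\frac23-\frac13\rho_{56}$ and $\widehat\lambda_{56}(0,0.33)\le-\frac23$, so we may take $u_\delta=(0,0.33)$. With these choices,

$$\liminf_{q\to0}\,(J_1(V_c)-\lambda^*)\ge\tfrac13\cdot2+0.66\cdot0.66>1.1>3\varepsilon+\delta.$$

**Remark.** Suppose that only the moment condition of [4] is assumed, without uniqueness of $\pi^u$ on all of $E$. Let $E_0$ be the set of states reachable from $e$ under some strategy. It is closed under all controls, and (6) holds on it. Otherwise some $P^u$ would have a nonempty closed set $S\subset E_0\setminus\{e\}$. Changing $u$ outside $S$, along a shortest possible path from $e$ to $S$, would then make the return time to $e$ infinite with positive probability.

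Section 2 therefore applies on $E_0$, with $\pi^u$ the invariant distribution carried by $E_0$. An almost surely finite initial cycle starting outside $E_0$ changes $\widehat\lambda_n$ by at most $2\|c\|\tau_1/f_n\to0$, so the conclusions are unchanged. If the initial cycle is infinite, the procedure never completes its first test.
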